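\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\renewcommand{\Pr}{\mathbb{P}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\QIC}{QIC}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}

\title{Tight Bounds for Quantum-Inspired Classical Algorithms\\ for Sparse Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

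\maketitle

\begin{abstract}
Gr\o nlund and Larsen proved that quantum algorithms are exponentially faster than quantum-inspired classical algorithms at sampling from the solution of a sparse linear system $Mx=e_1$. For $3$-sparse $n\times n$ matrices of condition number $O(\ln n)$, their classical lower bound is $\Omega(n^{1-1/j})$ queries at precision $2^{-\Theta(j)}$, for any large constant $j$.

We prove the optimal bound $\Omega(n)$ at every constant precision $\eps<1$. More generally, for every sparsity $3\le s\le n$, a condition number of $O(\log_s n)$ forces $\Omega(ns)$ queries, so reading the entire matrix is optimal. A new classical sampler shows that the condition number we need is optimal within a factor $2+o(1)$ for $s=3$, and within a factor $1+o(1)$ when $s$ is unbounded and $n^{o(1)}$. For fixed condition number $\kappa$ and precision $\eps$, we show that the query complexity is $\Theta(\min\{ns,s^{\lceil d\rceil}\})$ whenever $d=\arccosh(1/\eps)/\ln\frac{\kappa+1}{\kappa-1}$ is larger than one and not an integer.
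\end{abstract}

\section{Introduction}
The algorithm of Harrow, Hassidim and Lloyd~\cite{HHL} samples from the solution of a sparse, well-conditioned linear system in time polylogarithmic in the dimension. Whether such a running time is a quantum advantage depends on what a classical algorithm can do with comparable access to the input. Tang~\cite{Tang} showed that it can do a great deal. Using $\ell_2$ samples from the input, she matched the quantum recommendation algorithm of Kerenidis and Prakash~\cite{KP} up to a polynomial. Algorithms of this kind are called \emph{quantum-inspired classical} (QIC) algorithms.

Gr\o nlund and Larsen~\cite{GL} showed that sparse linear systems cannot be dequantized in this way. Their lower bound is polynomial in the dimension, but it is sublinear, and its exponent approaches one only as the permitted error approaches zero. It leaves room for a QIC algorithm that reads a vanishing fraction of the matrix, and even for a very fast one at coarse precision.

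\paragraph{Our Contribution.}
We rule out both possibilities. At every sparsity and every constant precision below one, a logarithmic condition number forces a QIC algorithm to make a number of queries linear in the size of the input. We also locate the condition number at which this happens, and we determine the query complexity up to a constant factor for almost every fixed condition number and precision.

\subsection{Quantum-Inspired Classical Algorithms}
We first fix the model and recall the known algorithms. We then state our results and compare them with earlier lower bounds. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. A matrix is $s$-sparse if no row or column has more than $s$ non-zeros.

\begin{definition}[Sampling and Query Access]
For a vector $v$, the oracle $SQ(v)$ supports three queries: read an entry, read $\|v\|$, and draw an index $i$ with probability $v_i^2/\|v\|^2$. For a matrix $M$, the oracle $SQ(M)$ supports these queries on each row, each column, the vector of row norms and the vector of column norms.
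\end{definition}

\begin{definition}[Sparse Access]
A sparse access query $(i,j)$ returns the position and value of the $j$th non-zero in row $i$, or reports that there is none.
\end{definition}

\begin{problem}[Linear Systems]\label{prob}
The input is an $s$-sparse real symmetric $n\times n$ matrix $M$ with singular values in $[1/\kappa,1]$. Let $x=M^{-1}e_1$. The task is to output a random index, equal to $i$ with probability $\tilde x_i^2/\|\tilde x\|^2$, for some $\tilde x$ with $\|\tilde x-x\|\le\eps\|x\|$.
\end{problem}

Let $\QIC(n,s,\kappa,\eps)$ be the least worst-case number of queries of a randomized algorithm for Problem~\ref{prob} that has both $SQ(M)$ and sparse access. Lower bounds on this quantity also apply with either oracle alone, and to algorithms for general right-hand sides. For $\kappa>1$ and $0<\eps<1$, define
\begin{equation}\label{eq:d}
\theta(\kappa)=\ln\frac{\kappa+1}{\kappa-1},\qquad
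\eps_k=\frac1{\cosh(k\theta(\kappa))},\qquad
d=\frac{\arccosh(1/\eps)}{\theta(\kappa)}.
\end{equation}
Thus $\eps_k<\eps$ exactly when $k>d$. The number $d$ lies between $\frac{\kappa-1}{2}\arccosh(1/\eps)$ and $\frac\kappa2\arccosh(1/\eps)$.

\paragraph{Quantum Benchmark.}
Bravo-Prieto, Harrow and Kothari~\cite{BHK}, building on Costa et al.~\cite{Costa}, prepare an $\eps$-approximation of the normalized solution with
\begin{equation}\label{eq:q}
O(\kappa\sqrt s\,\ln(2/\eps))
\end{equation}
quantum sparse access queries.

\paragraph{QIC Benchmark.}
The solver of Shao and Montanaro~\cite{SM} has cost polynomial in $\|M\|_F\|M^{-1}\|$, which is at least $\sqrt n$ for an invertible matrix. For sparse matrices one can instead evaluate a polynomial in $M$ by local exploration, as Gharibian and Le Gall~\cite{GLG} do. A Chebyshev approximation of degree $2k-1$ has relative error at most $\eps_k$. Together with the option of reading everything, this gives
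\begin{equation}\label{eq:qic}
\QIC(n,s,\kappa,\eps)=O(\min\{ns,\ s^{2\lceil d\rceil-1}\}).
\end{equation}

\paragraph{Our Results.}
The main theorem says that the first term of~\eqref{eq:qic} is optimal once $d$ is of order $\log_s n$.

\begin{theorem}\label{thm:main}
For every $\eta\in(0,1)$ there is a $c>0$ with the following property. Let $3\le s\le n$, $n\ge1/c$, $\kappa\ge2$ and $0<\eps\le1-\eta$, and put $\hat s=\max\{\sqrt2,s/4\}$. If $d\ge(1+\eta)\log_{\hat s}n+1/c$, then
\[
\QIC(n,s,\kappa,\eps)\ge c\,ns.
\]
\end{theorem}

For $s=3$ and any constant $\eps<1$, this gives $\Omega(n)$ classical queries at $\kappa=O(\ln n)$, where~\eqref{eq:q} is $O(\ln n)$. It also gives $\Omega(n)$ at $\kappa=2$ and $\eps=n^{-4}$. For general $s$ and constant $\eps$, the separation is $O(\sqrt s\log_s n)$ versus $\Omega(ns)$.

When $\kappa$ and $\eps$ are both constant, we obtain the complexity for all dimensions and all large sparsities.

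\begin{theorem}\label{thm:exact}
Fix $\kappa>1$ and $\eps\in(0,1)$ with $d>1$. For all sufficiently large $s$ and all $n\ge s$,
\[
\QIC(n,s,\kappa,\eps)=\Omega(\min\{ns,\ s^{\lceil d\rceil}\}).
\]
If $d$ is not an integer, this is tight up to a constant factor. The constants depend only on $\kappa$ and $\eps$.
\end{theorem}

The condition $d>1$ is the same as $\eps<(\kappa^2-1)/(\kappa^2+1)$. It is necessary, since for $d\le1$ a multiple of $Me_1$ is a valid $\tilde x$ and one sample suffices. Tightness comes from an algorithm that essentially halves the exponent in~\eqref{eq:qic}.

\begin{theorem}\label{thm:upper}
For $s\ge3$ and every integer $k\ge2$ with $k>d$, Problem~\ref{prob} can be solved with
\[
(s-1)^k\cdot\poly\Big(k,\ \frac1{1-\eps},\ \ln\frac1{\eps-\eps_k}\Big)
\]
sparse access queries.
\end{theorem}

This also shows that the hypothesis of Theorem~\ref{thm:main} is nearly sharp. Fix $\eps$ and $\eta$, and let $s=n^{o(1)}$. If $d\le(1-\eta)\log_{s-1}n$, then $k=\lceil(1-\eta/2)\log_{s-1}n\rceil$ has $\eps-\eps_k=\Omega(1)$, so $n^{1-\eta/2+o(1)}$ queries suffice. Hence, when $s\to\infty$, the complexity becomes linear at
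\begin{equation}\label{eq:threshold}
\kappa=(2+o(1))\frac{\log_s n}{\arccosh(1/\eps)}.
\end{equation}
For $s=3$, the threshold is between $2-o(1)$ and $4+o(1)$ times $\log_2 n/\arccosh(1/\eps)$. We leave this factor of two open, as well as the exact exponent in Theorem~\ref{thm:exact} for integer $d$. Our upper bound is proved only for the right-hand side $e_1$.

\paragraph{Previous Hardness of Solving Linear Systems.}
Harrow, Hassidim and Lloyd~\cite{HHL} proved BQP-hardness by encoding the history of a circuit in the solution of a linear system. Gr\o nlund and Larsen~\cite{GL} applied this clock construction to Forrelation. For every large constant $j$ they obtained $\Omega(n^{1-1/j})$ queries with $s=3$, $\kappa=O(\ln n)$ and $\eps=2^{-\Theta(j)}$. Montanaro and Shao~\cite{MS} used clocks with non-uniform weights, derived from polynomial approximation, to prove exponential lower bounds for estimating entries of matrix functions. We use a weighted clock in the same way.

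\paragraph{Previous Lower Bounds for QIC Algorithms.}
Mande and Shao~\cite{Mande} proved lower bounds quadratic in the Frobenius norm via communication complexity. Chakrabarti, Herman, Kim and Ozgul~\cite{CHKO} recently showed that dense systems of constant condition number need $\Omega(n^2/\ln n)$ queries at a sufficiently small constant error. The case $s=n$ of Theorem~\ref{thm:exact} removes the logarithm and covers every $\eps<(\kappa^2-1)/(\kappa^2+1)$. As in their work, we hide only the signs of the entries, and we follow the hidden part by a Hadamard transform.

Our argument descends from the lower bounds for Fourier sampling on $N$ bits. At small constant error, Aaronson and Ambainis~\cite{AA} proved $\Omega(N/\ln N)$, and Aaronson and Chen~\cite{AC} and Montanaro~\cite{Mon} proved $\Omega(N)$. From these works we take the idea of studying the probability of one output as a function of one Fourier coefficient. Inserting the $\Omega(N)$ bound into the reduction of~\cite{GL} would give $\Omega(n/\ln n)$ for small constant $\eps$. It would not give a linear bound, the factor $s$, or the full range of $\eps$.

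\section{Separation}\label{sec:sep}
Both lower bounds are reductions from a game that we call the \emph{decoy game}. Let $R\ge30$ and let $N$ be a power of two. Draw $\xi\in\R^N$ with independent, symmetrically distributed coordinates such that
\[
\Pr[|\xi_i|=R]=R^{-2},\qquad\Pr[|\xi_i|=R^2]=R^{-6},
\]
and $\xi_i=0$ otherwise. The \emph{targets} are $S=\{i:|\xi_i|=R\}$, and the coordinates of magnitude $R^2$ are the \emph{decoys}. We write $v_S$ and $v_{\bar S}$ for the restrictions of a vector to $S$ and to its complement. The targets carry almost all of the norm, since $\E\|\xi_S\|^2=N$ and $\E\|\xi_{\bar S}\|^2=N/R^2$.

An \emph{encoding} is a known map $\mu$ from $\R^N$ to a finite-dimensional real space. A player adaptively queries coordinates of $\mu(\xi)+g$, where $g$ is a standard Gaussian vector drawn once, independently of $\xi$. The player then abstains or outputs an index in $[N]$, and wins if the index is a target. Let $\xi^{i,t}$ be $\xi$ with its $i$th coordinate multiplied by $t$.

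\begin{lemma}\label{lem:game}
Let $\cG$ be a set of values of $\xi$ and let $0\le\Delta\le1$. Suppose that for all $\xi\in\cG$ and $i\in S$, the vectors $\mu_t=\mu(\xi^{i,t})$ satisfy the following.
\begin{enumerate}
\item[(a)] The squares of any $q$ or fewer coordinates of $\mu_R-\mu_0$ sum to at most $1$.
\item[(b)] $\|\mu_1-(1-1/R)\mu_0-\mu_R/R\|\le\Delta$.
\end{enumerate}
Then every randomized player making at most $q$ queries has
\[
\Pr[\xi\in\cG\text{ and the player wins}]\le\frac{16}{R^2}\Pr[\text{the player does not abstain}]+Ne^{-1/(8\Delta^2)},
\]
where the last term is $0$ if $\Delta=0$.
\end{lemma}

The lemmas of this section are proved in Section~\ref{sec:proofs}. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are from now on absolute unless a subscript says otherwise.

We record three standard facts. Let $H$ be the symmetric orthogonal $N\times N$ Hadamard matrix, so that $He_1=\one/\sqrt N$, and put $z=H\xi$. As the $\xi_i$ are independent, symmetric and bounded by $R^2$,
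\begin{equation}\label{eq:subg}
\E e^{\langle y,z\rangle}\le e^{R^4\|y\|^2/2}\quad\text{for all }y\in\R^N.
\end{equation}
Next, let $\psi(t)=\int_0^te^{-u^2/2}\,du$. For a standard Gaussian scalar $g$,
\begin{equation}\label{eq:psi}
\E\sign(t+g)=\sqrt{2/\pi}\,\psi(t),\qquad|\psi(t)|\le|t|,\qquad|\psi(t)-t|\le|t|^3.
\end{equation}
Finally, by~\cite[Theorem 4.4.5]{Ver} there is an absolute constant $C_0$ such that every $m\times m$ matrix $Y$ with independent mean-zero entries in $[-1,1]$ satisfies
\begin{equation}\label{eq:norm}
\Pr[\|Y\|>C_0(\sqrt m+t)]\le2e^{-t^2}\quad\text{for all }t\ge0.
\end{equation}

\subsection{Reduction from the Decoy Game}\label{sec:reduction}
We construct a circuit of sparse gates that maps $e_1$ to roughly $\xi/\sqrt N$, and turn the circuit into a linear system. The weights of the clock come from the next lemma.

\begin{lemma}\label{lem:clock}
For all $\kappa'>1$ and $k\ge2$ there is a lower bidiagonal $k\times k$ matrix $B$ with singular values in $[1/\kappa',1]$ such that $w=B^{-1}e_1$ satisfies
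\[
\omega:=\frac{|w_k|}{\|w\|}=\frac1{\cosh((k-1)\theta(\kappa'))}.
\]
\end{lemma}

Given $1<\gamma<\sqrt\kappa$, take this $B$ for $\kappa'=\kappa/\gamma^2$. Let $V_1,\dots,V_{2k-1}$ be square matrices of equal size, called \emph{gates}. Define a block bidiagonal matrix $A$ and a symmetric matrix $M$ by
\begin{equation}\label{eq:M}
A_{j,j}=\gamma^{-1}B_{j,j}V_{2j-1}^T,\qquad A_{j+1,j}=\gamma^{-1}B_{j+1,j}V_{2j},\qquad
M=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}\oplus I,
\end{equation}
where the identity pads the dimension to $n$. A row of $M$ meets at most two gates, and these are consecutive. So $M$ is $s$-sparse if the sparsities of any two consecutive gates sum to at most $s$.

Put $\Pi_t=V_t\cdots V_1$ and $\Pi_0=I$. If the gates at odd positions are orthogonal and the others are invertible, comparing blocks gives
\begin{equation}\label{eq:factor}
A=\gamma^{-1}\diag(\Pi_0,\Pi_2,\dots,\Pi_{2k-2})\,(B\otimes I)\,\diag(\Pi_1,\Pi_3,\dots,\Pi_{2k-1})^{-1}.
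\end{equation}
The non-zero part of $x=M^{-1}e_1$ is then $A^{-1}e_1$, which has the blocks
\begin{equation}\label{eq:blocks}
x^{(j)}=\gamma w_j\Pi_{2j-1}e_1,\qquad j=1,\dots,k.
\end{equation}

\paragraph{Choosing the Parameters.}
Assume the hypotheses of Theorem~\ref{thm:main}. We take $R$ large in terms of $\eta$. We then take an integer $L_0$ and a power of two $m_0$, both large in terms of $R$ and $\eta$. The constant $c$ is chosen last. Set
\[
\ell=\log_{\hat s}n,\qquad L=\lceil\eta\ell/3\rceil+L_0,\qquad k=\lceil\ell\rceil+L+2.
\]
Since $k\le(1+\eta/3)\ell+L_0+4$ and $\ell+3\le3L/\eta$, a small enough $c$ ensures
\begin{equation}\label{eq:k}
(1+\eta/2)k\le d\qquad\text{and}\qquad L\ge\eta k/4.
\end{equation}
Let $N$ be the largest power of two with $4kN\le n$. As $n\ge1/c$, we may assume $N\ge m_0$. We define a group size $m$ and a degree $b$ in two cases.
\begin{itemize}
\item If $s<m_0+2$, let $m=m_0$ and $b=1$.
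\item Otherwise, let $m=b$ be the largest power of two that is at most $\min\{s-2,N\}$.
\end{itemize}
We have $k=O_\eta(\log_sn)$, and $n/\log_sn\ge s$ for $n\ge s\ge3$. Hence $N=\Omega_\eta(s)$, so $b=\Omega_\eta(s)$ in both cases. With~\eqref{eq:k} this gives
\begin{equation}\label{eq:size}
NLb=\Omega_\eta(ns).
\end{equation}

\paragraph{The Gates.}
Split $[N]$ into \emph{groups} of $m$ consecutive indices. A superscript $G$ denotes restriction to the group $G$. We define $N\times N$ matrices $W_1,\dots,W_L$ that are block diagonal with respect to the groups. If $b=m$, every block has full support. If $b=1$, every block is supported on an independent, uniformly random permutation matrix. The encoding $\mu(\xi)$ has a coordinate for each $(j,a,h)\in[L]\times[N]\times[b]$, and the $h$th non-zero in row $a$ of $W_j$ is
\[
\alpha\sign\big(\mu(\xi)_{j,a,h}+g_{j,a,h}\big),\qquad\text{where}\quad
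\mu(\xi)_{j,a,h}=\frac{Rz_a}{\sqrt{Lb}},\quad\alpha=\frac{(\pi/2)^{3/2}}{R\sqrt{Lb}}.
\]
The \emph{hidden gates} are the $2N\times2N$ matrices $I+K_j$, and we write $P_j$ for their partial products:
\[
K_j=\begin{pmatrix}0&-W_j^T\\W_j&0\end{pmatrix},\qquad P_j=(I+K_j)\cdots(I+K_1).
\]

The matrix $H\oplus H$ is a product of $\log_2N$ orthogonal $2$-sparse factors. If $s\le5$, we alternate these factors with identities. If $s\ge6$, we multiply them together in batches of $\lfloor\log_2(s/2)\rfloor$. Either way, $H\oplus H$ becomes a product of at most $\lceil\ell\rceil$ orthogonal gates, and consecutive sparsities sum to at most $s$.

The circuit starts with these gates, followed by one or two identities so that the next position is even. Then come the $L$ hidden gates, each followed by an identity. We finish with the gates for $H\oplus H$ again, and pad with identities to length $2k-1$. The hidden gates are at even positions and have sparsity $b+1\le s-1$. Thus the matrix $M$ in~\eqref{eq:M} is $s$-sparse, and the final state of the circuit is
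\[
\phi:=\Pi_{2k-1}e_1=(H\oplus H)P_L(\one,0)/\sqrt N.
\]
We identify $[N]$ with the last $N$ coordinates of $\phi$, and with the corresponding coordinates of the block $x^{(k)}$.

\paragraph{Simulating $SQ(M)$.}
The player draws the permutations, and so knows the position and magnitude of every non-zero of $M$. Norms, samples and positions therefore cost no queries. The value of an entry depends on at most one coordinate of $\mu(\xi)+g$. This gives the following.

\begin{observation}\label{obs:sim}
A player with $q$ queries can run a $q$-query algorithm $\cA$ on $M$, return its output if that lies in $[N]$, and abstain otherwise.
\end{observation}

If $M$ violates the promise of Problem~\ref{prob} and $\cA$ fails to finish within $q$ queries, we count this as abstaining. The next two lemmas show that $M$ almost always satisfies the promise, and that the circuit has the intended output.

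\begin{lemma}\label{lem:cond}
There is an absolute constant $C>0$ such that the following holds for $\gamma=e^{C/R^2}$ and $L\ge4R^6$. Let $\cN$ be the event that all singular values of $P_1,\dots,P_L$ lie in $[1,\gamma]$. If $b=1$, then $\cN$ always holds. If $b=m$, it fails with probability at most $2Ne^{-Lm/(8R^6)}$.
\end{lemma}

\begin{lemma}\label{lem:state}
If $\gamma\le2$, and $L$ and $m$ are large enough in terms of $R$, then
\[
\E\big[1_{\cN}\,\|P_L(\one,0)-(0,z)\|^2\big]=O(N/R^2).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use $\gamma=e^{C/R^2}$ in~\eqref{eq:M}. On $\cN$, every $\Pi_t$ has singular values in $[1,\gamma]$. By~\eqref{eq:factor}, the singular values of $M$ then lie in $[1/(\gamma^2\kappa'),1]=[1/\kappa,1]$.

We first compare $\omega$ with $\eps$. Since $\theta(\kappa)=2\artanh(1/\kappa)$ and $\kappa\ge2$, we have $\theta(\kappa')\le(1+O(R^{-2}))\theta(\kappa)$. For large $R$, \eqref{eq:k} therefore gives $k\theta(\kappa')\le(1-\eta/4)\arccosh(1/\eps)$. The function $\ln\cosh$ is convex and vanishes at $0$, so $\omega\ge\eps^{1-\eta/4}$. With $\delta=\eta^2/4$ we obtain
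\begin{equation}\label{eq:slack}
\eps\le(1-\eta)^{\eta/4}\omega\le(1-\delta)\omega.
\end{equation}
Also $\theta(\kappa')\le\ln4$, so $\omega\ge4^{-k}$. In the case $b=m$, either $m=N$ or $s\le m^2$. Since $N\le n\le s^k$, both imply $N\le m^{2k}$. By Lemma~\ref{lem:cond} and~\eqref{eq:k}, for large $m_0$,
\begin{equation}\label{eq:fail}
\Pr[\cN\text{ fails}]\le2m^{2k}e^{-\eta km/(32R^6)}\le100^{-k}\le\omega^2/4.
\end{equation}
For $b=1$ this probability is zero.

Suppose that $\cA$ solves Problem~\ref{prob} with $q\le NLb/R^6$ queries, and consider the player of Observation~\ref{obs:sim}. Lemma~\ref{lem:state} gives $\E[1_\cN\|\phi-(0,\xi)/\sqrt N\|^2]=O(R^{-2})$, and hence $\E[1_\cN\|\phi_{\bar S}\|^2]=O(R^{-2})$. By Markov's inequality and~\eqref{eq:fail}, with probability at least $1/2$ the event $\cN$ holds and $\|\phi_{\bar S}\|=O(1/R)$. In that case, $\|\phi\|\ge1$ and~\eqref{eq:blocks} give
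\[
\frac{\|x_S\|}{\|x\|}\ge\frac{\omega\|\phi_S\|}{\gamma}\ge(1-\delta/2)\omega.
\]
Then $\|\tilde x_S\|\ge\delta\omega\|x\|/2$ by~\eqref{eq:slack}, while $\|\tilde x\|\le2\|x\|$. So the player wins with probability at least $\delta^2\omega^2/32$.

On $\cN$ we also have $\|\tilde x^{(k)}\|\le(\gamma\omega+\eps)\|x\|\le3\omega\|x\|$ and $\|\tilde x\|\ge\eta\|x\|$. By~\eqref{eq:fail}, the probability of not abstaining is at most $10\omega^2/\eta^2$.

We now apply Lemma~\ref{lem:game}, with $\cG$ the set of all values of $\xi$. The encoding is linear, so (b) holds with $\Delta=0$. Every coordinate of $\mu_R-\mu_0$ has magnitude $R^3/\sqrt{NLb}$, so (a) holds. We conclude that
\[
\frac{\delta^2\omega^2}{32}\le\frac{160\,\omega^2}{\eta^2R^2},
\]
which is false for large $R$. Hence $\cA$ needs more than $NLb/R^6$ queries, and~\eqref{eq:size} completes the proof.
\end{proof}

\paragraph{Motivating the Construction.}
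This paragraph is intuition only. Without decoys, a player could estimate all coordinates of $\xi$ very roughly and return the one with the largest estimate. The most extreme of $N$ rough estimates is likely to be a target, and this would save a logarithmic factor. The decoys have negligible norm, but they attract every rule that strongly favors large estimates.

The clock costs a second factor, since the matrix has about $k$ times as many rows as a gate. We recover it by spreading the information about $\xi$ over $\Omega_\eta(k)$ gates. Each of them rotates the state slightly from $(\one,0)$ towards $(0,z)$, and every hidden sign is equally uninformative. Because $K_j$ is skew-symmetric, the noise changes lengths only to second order. This preserves the condition number.

\section{Reduction for Constant Condition Number}\label{sec:exact}
We now prove Theorem~\ref{thm:exact}. Let $k=\lceil d\rceil\ge2$. The upper bound follows from Theorem~\ref{thm:upper} and the option of reading the whole matrix. For the lower bound we can afford only one hidden gate, which will approximate a reflection taking $\one$ to $z$.

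Since $k-1<d$, we can fix $\gamma>1$ so close to one that Lemma~\ref{lem:clock}, with $\kappa'=\kappa/\gamma^2$, gives $\omega>\eps$. Take $R$ large in terms of $\kappa$, $\eps$ and $\gamma$, and then let $s$ be large. Let $m$ be the largest power of two that is at most $s/(2k)$. Let $N$ be the largest power of two that is at most $\min\{m^{k-1},n/(2k)\}$. Then $N\ge m$ and
\begin{equation}\label{eq:mN}
mN=\Omega_k(\min\{ns,s^k\}).
\end{equation}

\paragraph{The Gates.}
Split $[N]$ into groups of size $m$ and put $f=\one-z$. For each ordered pair $a\ne a'$ in a common group, let
\[
\mu(\xi)_{a,a'}=-\frac{Rf_af_{a'}}{\sqrt m},\qquad
W_{a,a'}=\frac{\sqrt{\pi/2}}{R\sqrt m}\sign\big(\mu(\xi)_{a,a'}+g_{a,a'}\big).
\]
The diagonal entries of $W$ are $1$ and the remaining entries are $0$. As $N\le m^{k-1}$, the matrix $H$ is a product of $k-1$ orthogonal $m$-sparse gates. We use these as $V_1,\dots,V_{k-1}$ and again as $V_{k+1},\dots,V_{2k-1}$, and we set $V_k=W$. The matrix $M$ in~\eqref{eq:M} is $s$-sparse. Observation~\ref{obs:sim} still holds, with $[N]$ identified with the block $x^{(k)}$.

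\paragraph{Typical Inputs.}
Let $\cG$ be the set of $\xi$ for which
\begin{enumerate}
\item $\|f\|_\infty\le\ln m$,
\item $|\langle z^G,\one\rangle|\le m/R$ and $\big|\|z^G\|^2-m\big|\le m/R$ for every group $G$,
\item $\sum_af_a^4\le C_RN$ and $\|\xi_{\bar S}\|^2\le10N/R^2$.
\end{enumerate}
By~\eqref{eq:subg} and Markov's inequality, the third item fails with probability at most $1/5$ for a suitable constant $C_R$. Also by~\eqref{eq:subg}, a given coordinate violates the first item with probability $e^{-\Omega_R(\ln^2m)}$, and $|\langle z^G,\one\rangle|>m/R$ has probability $e^{-\Omega_R(m)}$.

For the remaining condition, write $\|z^G\|^2=\xi^TQ\xi$, where $Q$ is an orthogonal projection of rank $m$. Its mean is $(1+R^{-2})m$. For independent mean-zero coordinates bounded by $R^2$, the Hanson--Wright inequality~\cite[Theorem 6.2.1]{Ver} bounds the probability of a deviation $t$ from the mean by $2\exp(-\Omega_R(\min\{t^2/\|Q\|_F^2,t/\|Q\|\}))$. For $t=m/(2R)$ this is $e^{-\Omega_R(m)}$. Since $N\le m^{k-1}$, a union bound gives $\Pr[\xi\in\cG]\ge3/4$ for large $s$.

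\paragraph{Handling Approximation.}
Fix $\xi\in\cG$. Let $F$ and $W^\circ$ be the block diagonal matrices with blocks
\[
I-\frac{f^G(f^G)^T}{m}\qquad\text{and}\qquad I-\frac{2f^G(f^G)^T}{\|f^G\|^2},
\]
respectively. The matrix $W^\circ$ is orthogonal. By the second item, $\|f^G\|^2/m$ is within $3/R$ of $2$, and $\langle f^G,\one\rangle/m$ is within $1/R$ of $1$. Hence $\|F-W^\circ\|\le3/R$ and $\|F\one-z\|\le\|f\|/R\le2\sqrt N/R$. It follows that
\begin{equation}\label{eq:reflect}
\|HW^\circ\one-\xi\|\le5\sqrt N/R.
\end{equation}
By~\eqref{eq:psi} and the first item, the entries of $\E[W\mid\xi]-F$ have magnitude at most $R^2\ln^6m/m^2$ off the diagonal and $\ln^2m/m$ on it. This matrix is $m$-sparse, so its norm tends to $0$. Apply~\eqref{eq:norm} with $t=\sqrt m$ to each rescaled block of $W-\E[W\mid\xi]$. With probability $1-o(1)$ we get $\|W-W^\circ\|=O(1/R)$. Assume that this holds.

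Let $M^\circ$ be the matrix~\eqref{eq:M} with $W^\circ$ in place of $W$, and let $x^\circ$ be its solution. By~\eqref{eq:factor}, its singular values outside the padding lie in $[\gamma/\kappa,1/\gamma]$. Since $\|M-M^\circ\|=O(1/R)$, the matrix $M$ satisfies the promise of Problem~\ref{prob} for large $R$. Moreover,
\[
\|x-x^\circ\|=\|M^{-1}(M^\circ-M)x^\circ\|=O(\kappa/R)\|x^\circ\|.
\]
By~\eqref{eq:blocks}, \eqref{eq:reflect} and the third item, $\|x^\circ_S\|\ge(1-9/R)\omega\|x^\circ\|$. So for large $R$, every valid $\tilde x$ has $\|\tilde x_S\|\ge(\omega-\eps)\|x\|/2$. A correct algorithm thus yields a player with
\begin{equation}\label{eq:win}
\Pr[\xi\in\cG\text{ and the player wins}]\ge(\omega-\eps)^2/32.
\end{equation}

\paragraph{Applying the Decoy Game.}
Let $\xi\in\cG$ and $i\in S$. Replacing $\xi$ by $\xi^{i,t}$ adds $\pm(t-1)R/\sqrt N$ to each $f_a$. For $N\ge R^4$ this gives
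\[
|(\mu_R-\mu_0)_{a,a'}|\le\frac{R^3}{\sqrt{mN}}\big(|f_a|+|f_{a'}|+2\big).
\]
By the third item, the fourth powers of these numbers sum to $O_R(1/(mN))$. By Cauchy--Schwarz, condition (a) of Lemma~\ref{lem:game} holds for $q\le c_RmN$, where $c_R>0$ depends only on $R$.

Each of the fewer than $mN$ coordinates of $\mu_t$ is quadratic in $t$, with leading coefficient $\pm R^3/(N\sqrt m)$. The combination in (b) vanishes on affine functions of $t$ and sends $t^2$ to $1-R$. So (b) holds with $\Delta=R^4/\sqrt N$.

For $q\le c_RmN$, Lemma~\ref{lem:game} now bounds the left side of~\eqref{eq:win} by $16/R^2+Ne^{-N/(8R^8)}$. This is a contradiction when $R$ and then $s$ are large. Together with~\eqref{eq:mN}, this proves Theorem~\ref{thm:exact}.

\section{A Matching Algorithm}\label{sec:upper}
We next prove Theorem~\ref{thm:upper}. One entry of $p(M)e_1$, for a polynomial $p$, can be computed by the standard method of searching from both ends. The difficulty is to produce a sample from few entries. Bravyi, Gosset and Liu~\cite{BGL} and Bravyi, Carleo, Gosset and Liu~\cite{BCGL} used Markov chains to turn amplitudes of gapped ground states into samples. The following lemma does this for linear systems.

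\begin{lemma}\label{lem:mix}
Let $Z$ be an invertible real matrix with first row $e_1^T$, at most $D$ non-zeros in each column, and $\|Z\|\|Z^{-1}\|\le\chi$. Let $X=Z^{-1}e_1$ and $\nu_j=X_j^2/\|X\|^2$, and let $E_i$ be the support of row $i$. Consider the following chain on the support of $X$. From $j$, select each row $i$ with $j\in E_i$ with probability $1/D$, and stay at $j$ with the remaining probability. If row $i$ is selected, move to $j'\in E_i$ with probability proportional to $X_{j'}^2$. After $t$ steps from the state $1$, the total variation distance to $\nu$ is at most $\chi e^{-t/(D\chi^2)}$.
\end{lemma}

We defer the proof to Section~\ref{sec:aux}.

\paragraph{The Polynomial.}
Let $T_t$ and $U_t$ be the Chebyshev polynomials of the first and second kind. Define $p$, of degree $2k-1$, by
\[
1-\lambda p(\lambda)=\eps_k\,T_k\Big(\frac{\kappa^2+1-2\kappa^2\lambda^2}{\kappa^2-1}\Big).
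\]
At $\lambda=0$ the argument of $T_k$ is $\cosh\theta(\kappa)$, so the right side is $1$ and $p$ is a polynomial. For $1/\kappa\le|\lambda|\le1$ the argument lies in $[-1,1]$. Hence $\hat x=p(M)e_1$ satisfies $\|\hat x-x\|\le\eps_k\|x\|$. Since $\|x\|\ge1$, we also have $\|\hat x\|\ge1-\eps$.

On all of $[-1,1]$ we have $|\lambda p(\lambda)|\le2$. Markov's inequality for polynomials bounds the derivative of $\lambda p(\lambda)$ there by $8k^2$, so $|p|\le8k^2$ on $[-1,1]$. Write $p=\sum_{t<2k}c_tU_t$. The $U_t$ are orthonormal for a probability measure on $[-1,1]$, so $\sum_tc_t^2\le64k^4$.

\paragraph{An Exactly Solved System.}
Lemma~\ref{lem:mix} needs an exact solution, and $\hat x$ is only approximate. We therefore apply it to Clenshaw's recurrence for $\hat x$, a recurrence also used for dequantization by Bakshi and Tang~\cite{BT}. The unknowns are a scalar $X_\circ$ and vectors $X^{(0)},\dots,X^{(2k-1)}\in\R^n$. With $X^{(-1)}=X^{(-2)}=0$, the equations are
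\[
X_\circ=1,\qquad X^{(t)}-2MX^{(t-1)}+X^{(t-2)}-c_{2k-1-t}X_\circ e_1=0\quad(0\le t<2k).
\]
Call this system $ZX=e_1$. If the first row and column of $Z$ are deleted, the inverse is block lower triangular with blocks $U_{t-t'}(M)$, each of norm at most $2k$. Consequently
\[
X^{(t)}=\sum_{t'\le t}c_{2k-1-t'}U_{t-t'}(M)e_1,\qquad X^{(2k-1)}=\hat x,\qquad\|Z\|=O(k^2),\qquad\|Z^{-1}\|=O(k^4).
\]
Each column of $Z$ has at most $D=s+2k$ non-zeros. The last block has $\nu$-probability at least $\rho$, for a known $\rho=\Omega((1-\eps)^2k^{-8})$.

\paragraph{Sampling.}
Let $\delta=(\eps-\eps_k)^2/8$ and $r=\lceil\rho^{-1}\ln(2/\delta)\rceil$. Run the chain $r$ times independently, each time for long enough to reach distance $\delta/(2r)$ from $\nu$. Output the coordinate reached by the first run that ends in the last block, or the index $1$ if there is no such run. By Lemma~\ref{lem:mix}, the total number of steps is
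\begin{equation}\label{eq:steps}
s\cdot\poly\big(k,\ 1/(1-\eps),\ \ln(1/\delta)\big).
\end{equation}
The output distribution $\sigma$ is within total variation distance $\delta$ of $(\hat x_i^2/\|\hat x\|^2)_i$. Let $\tilde x_i=\pm\sqrt{\sigma_i}\,\|\hat x\|$, with the sign of $\hat x_i$ (either sign if $\hat x_i=0$). The inequality $(\sqrt u-\sqrt v)^2\le|u-v|$ gives $\|\tilde x-\hat x\|^2\le2\delta\|\hat x\|^2\le8\delta\|x\|^2$. Thus $\|\tilde x-x\|\le\eps\|x\|$, and the algorithm samples exactly from $\tilde x$.

\paragraph{Counting Queries.}
View $M$ as a weighted graph on $[n]$. A ball of radius $h$ has at most $3(s-1)^h$ vertices. We first read all rows within distance $k-1$ of the vertex $1$. This takes $O((s-1)^k)$ queries and is done once.

In a step of the chain, reading one row suffices to select an equation. Suppose it is coordinate $i$ of the equation for $X^{(t)}$. We need $X^{(t)}_i$, $X^{(t-2)}_i$, and $X^{(t-1)}_j$ for the neighbors $j$ of $i$. These values depend only on edges that lie on walks of length at most $2k-1$ from $i$ to $1$. Every such edge has an endpoint within distance $k-2$ of $i$ or within distance $k-1$ of $1$. So it suffices to read the rows within distance $k-2$ of $i$, and a step takes $O((s-1)^{k-1})$ queries. Multiplying by~\eqref{eq:steps} proves Theorem~\ref{thm:upper}.

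\paragraph{Removing Sparse Access.}
Suppose that $\eps$ is fixed and that $s$ and $\kappa$ are polylogarithmic in $n$. Delete the entries of $M$ of magnitude below $\tau=1/(s\kappa\ln n)$. This perturbation has norm at most $1/(\kappa\ln n)$, so the singular values and the solution change by a relative $O(1/\ln n)$. Rows have norm at most one, so $O(\tau^{-2}\ln n)$ samples from a row find all its remaining entries except with probability $n^{-2}$. In this range, \eqref{eq:threshold} and the bounds on the threshold for $s=3$ therefore hold with $SQ(M)$ alone.

\section{Spectral Properties of the Hard Matrices}\label{sec:proofs}
It remains to prove the lemmas. We begin with the two that concern the hidden gates of Section~\ref{sec:reduction}. These gates act separately on the $2m$ coordinates belonging to each group, and they are independent given $\xi$. Define
\[
\bar z_a=\frac{\sqrt{Lb}}{R}\,\psi\Big(\frac{Rz_a}{\sqrt{Lb}}\Big).
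\]
Each position of $W_j^G$ is non-zero with probability $b/m$. So~\eqref{eq:psi} gives
\begin{equation}\label{eq:mean}
\E[W_j^G\mid\xi]=\frac{\pi}{2L}\cdot\frac{\bar z^G\one^T}{m},\qquad|\bar z_a|\le|z_a|,\qquad|\bar z_a-z_a|\le\frac{R^2|z_a|^3}{Lb}.
\end{equation}
We also use that, for a skew-symmetric $K$ and any vector $y$,
\begin{equation}\label{eq:skew}
\|(I+K)y\|^2=\|y\|^2+\|Ky\|^2.
\end{equation}

\subsection{Bounding the Singular Values}
\begin{proof}[Proof of Lemma~\ref{lem:cond}]
By~\eqref{eq:skew}, the singular values of $I+K_j^G$ lie in $[1,\exp(\|W_j^G\|^2/2)]$. It therefore suffices to show that $\sum_j\|W_j^G\|^2=O(R^{-2})$ for every group $G$. If $b=1$, this sum is exactly $L\alpha^2\le4/R^2$.

Let $b=m$ and fix $G$. We treat the means and the fluctuations separately. For an independent standard Gaussian vector $y\in\R^m$, \eqref{eq:subg} gives
\[
\E e^{\|z^G\|^2/(4R^4)}=\E e^{\langle y,z^G\rangle/(\sqrt2R^2)}\le\E e^{\|y\|^2/4}=2^{m/2}.
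\]
Since $L\ge4R^6$, it follows that $\|z^G\|^2\le Lm/R^2$ except with probability $e^{-Lm/(8R^6)}$. In that case, \eqref{eq:mean} gives $\sum_j\|\E[W_j^G\mid\xi]\|^2\le\pi^2/(4R^2)$.

Now condition on $\xi$ and put $Y_j=(W_j^G-\E[W_j^G\mid\xi])/(2\alpha)$. By~\eqref{eq:norm}, $\|Y_j\|\le C_0(\sqrt m+\zeta)$ for a variable $\zeta\ge0$ with $\Pr[\zeta>t]\le2e^{-t^2}$. Integrating this tail gives $\E e^{\zeta^2/2}\le3$. Hence $\E\exp(\|Y_j\|^2/(4C_0^2))\le3e^{m/2}\le e^{2m}$. By independence, $\sum_j\|Y_j\|^2\le12C_0^2Lm$ except with probability $e^{-Lm}$. The fluctuations then contribute $O(\alpha^2Lm)=O(R^{-2})$. A union bound over the groups finishes the proof.
\end{proof}

\subsection{Understanding the Solution}
\begin{proof}[Proof of Lemma~\ref{lem:state}]
By~\eqref{eq:subg}, $\E z_a^6=O_R(1)$. So for large $L$, \eqref{eq:mean} gives $\E(\bar z_a-z_a)^2\le R^{-2}$. Fix a group $G$ and write
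\[
u=(\one,0)/\sqrt m,\qquad v=(0,\bar z^G)/\sqrt m,\qquad P=P_L^G.
\]
It suffices to prove $\E[1_\cN\|Pu-v\|^2]=O(R^{-2})$, since we can then multiply by $m$ and sum over the groups.

We first show that $v$ is nearly a unit vector. Write $\|z^G\|^2=\xi^TQ\xi$ for an orthogonal projection $Q$ of rank $m$. Since $\E\xi_i^2=1+R^{-2}$ and $\E\xi_i^4=2R^2$, this form has mean $(1+R^{-2})m$ and variance
\[
2(1+R^{-2})^2\sum_{i\ne j}Q_{i,j}^2+\Var(\xi_1^2)\sum_iQ_{i,i}^2\le2R^2m.
\]
Thus $\E(\|z^G\|/\sqrt m-1)^2\le\E(\|z^G\|^2/m-1)^2\le R^{-4}+2R^2/m$. For $m\ge R^4$ we obtain
\begin{equation}\label{eq:unit}
\E(\|v\|-1)^2=O(R^{-2}).
\end{equation}

Condition on $\xi$, and suppose first that $\|v\|\le2$. By~\eqref{eq:mean}, $\E K_j^G=\Gamma/L$, where $\Gamma=\frac\pi2(vu^T-uv^T)$ has norm at most $\pi$. Independence gives $\E Pu=(I+\Gamma/L)^Lu$. This vector has norm at least $1$ by~\eqref{eq:skew}, and it is within $O(1/L)$ of $e^\Gamma u$. The matrix $e^\Gamma$ rotates $u$ towards $v$ through the angle $\frac\pi2\|v\|$, so
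\[
\|e^\Gamma u-v\|\le3\big|\|v\|-1\big|.
\]
For every fixed $y$ we have $\E\|K_j^Gy\|^2\le(\alpha^2b+\pi^2/L^2)\|y\|^2$. For $b=1$ this holds because $\|K_j^Gy\|=\alpha\|y\|$. For $b=m$ it holds because the entries of $W_j^G$ are independent with variance at most $\alpha^2$. Applying~\eqref{eq:skew} once for each gate yields
\[
\E\|Pu-\E Pu\|^2\le\E\|Pu\|^2-1\le e^{4/R^2+\pi^2/L}-1=O(R^{-2}).
\]
Hence $\E[\|Pu-v\|^2\mid\xi]=O(R^{-2}+(\|v\|-1)^2)$ when $\|v\|\le2$.

If $\|v\|>2$, then on $\cN$ we have $\|Pu-v\|\le2+\|v\|\le4(\|v\|-1)$. Averaging both cases over $\xi$ and using~\eqref{eq:unit} proves the lemma.
\end{proof}

\subsection{Auxiliary Results}\label{sec:aux}
We finish with the analyses of the game, the clock and the Markov chain.

\begin{proof}[Proof of Lemma~\ref{lem:game}]
Let $p_i(y)$ be the probability that the player outputs $i$ when querying $y+g$. Let $\Lambda=\E\sum_ip_i(\mu(\xi))$ be the probability of not abstaining. Fix $\xi\in\cG$ and $i\in S$, and put $\lambda=1/R$ and $\bar\mu=(1-\lambda)\mu_0+\lambda\mu_R$. The standard Gaussian density $\varphi$ satisfies
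\[
\varphi\big(t-(1-\lambda)a-\lambda a'\big)=\varphi(t-a)^{1-\lambda}\,\varphi(t-a')^\lambda\,e^{\lambda(1-\lambda)(a-a')^2/2}.
\]
We may assume that the player never repeats a query. Given the player's coins, the density of a transcript is a product of at most $q$ Gaussian densities, at coordinates determined by the transcript. By (a), the exponential factors above multiply to at most $e^{1/8}$. Integrate over the coins and the transcripts with output $i$. H\"older's inequality gives
\[
p_i(\bar\mu)\le e^{1/8}p_i(\mu_0)^{1-\lambda}p_i(\mu_R)^\lambda.
\]
Next consider the log-likelihood ratio of $\mu_1+g$ against $\bar\mu+g$. By (b), under the first distribution it is Gaussian with mean at most $1/2$ and variance at most $\Delta^2$. It exceeds $1$ with probability at most $e^{-1/(8\Delta^2)}$. Therefore
\begin{equation}\label{eq:three}
p_i(\mu_1)\le e\,p_i(\bar\mu)+e^{-1/(8\Delta^2)}\le4p_i(\mu_0)^{1-\lambda}p_i(\mu_R)^\lambda+e^{-1/(8\Delta^2)}.
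\end{equation}
The coordinates of $\xi$ are independent and symmetric, and $\Pr[\xi_i=0]\ge1/2$. Hence
\begin{align*}
\E\sum_{i\in S}p_i(\mu(\xi^{i,0}))&=R^{-2}\sum_i\E\big[p_i(\mu(\xi))\,\big|\,\xi_i=0\big]\le2R^{-2}\Lambda,\\
\E\sum_{i\in S}p_i(\mu(\xi^{i,R}))&=R^{-2}\sum_i\E\big[p_i(\mu(\xi))\,\big|\,|\xi_i|=R^2\big]\le R^4\Lambda.
\end{align*}
Sum~\eqref{eq:three} over $i\in S$, take the expectation on the event $\xi\in\cG$, and apply H\"older's inequality again. The probability in the lemma is at most
\[
4(2R^{-2}\Lambda)^{1-\lambda}(R^4\Lambda)^\lambda+Ne^{-1/(8\Delta^2)}\le8R^{6/R}R^{-2}\Lambda+Ne^{-1/(8\Delta^2)}.
\]
Finally, $R^{6/R}\le2$ for $R\ge30$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clock}]
Write $\theta=\theta(\kappa')$, so that $\cosh\theta=(\kappa'^2+1)/(\kappa'^2-1)$. Let $F$ be the transition matrix of the simple random walk on the path $1,\dots,k$. Conjugating by a positive diagonal matrix turns $F$ into a symmetric tridiagonal matrix $\hat F$ with spectrum in $[-1,1]$. Put
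\[
J=\beta(\cosh\theta\cdot I-\hat F),\qquad\beta=\frac{\kappa'^2-1}{2\kappa'^2}.
\]
The spectrum of $J$ lies in $[\kappa'^{-2},1]$. In the Cholesky factorization $J=BB^T$, the matrix $B$ is therefore lower bidiagonal with singular values in $[1/\kappa',1]$. Let $J'$ be the leading principal submatrix of $J$ of order $k-1$. Since $B$ is lower triangular,
\[
\|w\|^2=(J^{-1})_{1,1}\qquad\text{and}\qquad\|w\|^2-w_k^2=(J'^{-1})_{1,1}.
\]
Diagonal conjugation does not change these entries, so we may compute them with $F$ in place of $\hat F$. The matrix $\cosh\theta\cdot I-F$ maps the vector $(\cosh((k-j)\theta))_{j\le k}$ to $\sinh\theta\,\sinh((k-1)\theta)\,e_1$. Its leading submatrix maps $(\sinh((k-j)\theta))_{j<k}$ to $\sinh\theta\,\cosh((k-1)\theta)\,e_1$. Thus
\[
(J^{-1})_{1,1}=\frac{\coth((k-1)\theta)}{\beta\sinh\theta},\qquad(J'^{-1})_{1,1}=\frac{\tanh((k-1)\theta)}{\beta\sinh\theta},
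\]
and $w_k^2/\|w\|^2=1-\tanh^2((k-1)\theta)=1/\cosh^2((k-1)\theta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Let $\cP$ be the transition operator on $L^2(\nu)$. It is $1/D$ times the sum of the orthogonal projections onto the indicators of the sets $E_i$, plus a non-negative diagonal operator. So $\cP$ is self-adjoint and positive semidefinite. For a function $f$, let $\bar f_i$ be its $\nu$-average on $E_i$, or $0$ if $\nu(E_i)=0$. Then
\[
\langle f,(I-\cP)f\rangle_\nu=\frac1D\sum_i\sum_{j\in E_i}\nu_j(f_j-\bar f_i)^2.
\]
Define $Y_j=(f_j-f_1)X_j$. We have $(ZY)_1=Y_1=0$. For $i\ne1$, the equation $(ZX)_i=0$ and Cauchy--Schwarz give
\[
(ZY)_i^2=\Big(\sum_{j\in E_i}Z_{i,j}X_j(f_j-\bar f_i)\Big)^2\le\|Z\|^2\sum_{j\in E_i}X_j^2(f_j-\bar f_i)^2.
\]
It follows that
\[
\Var_\nu(f)\le\frac{\|Y\|^2}{\|X\|^2}\le\frac{\|Z^{-1}\|^2\|ZY\|^2}{\|X\|^2}\le D\chi^2\langle f,(I-\cP)f\rangle_\nu.
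\]
On functions of mean zero, the spectrum of $\cP$ therefore lies in $[0,1-1/(D\chi^2)]$. The initial distribution has a density with respect to $\nu$ of $L^2(\nu)$ norm $\nu_1^{-1/2}=\|X\|\le\chi$, where we used $X_1=1$ and $\|Z\|\ge1$. After $t$ steps, the density is within $\chi e^{-t/(D\chi^2)}$ of the constant $1$ in $L^2(\nu)$. This bounds the total variation distance.
\end{proof}

\end{document}
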